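\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cov}{{\Sigma^*}}
\newcommand{\Aopt}{A^{\mathrm{opt}}}
\newcommand{\uopt}{u^{\mathrm{opt}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Why Do Looped Transformers Learn Multi-step Gradient Descent?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Gatmiry, Saunshi, Reddi, Jegelka and Kumar says that the optimal linear looped Transformer for Gaussian in-context regression runs preconditioned gradient descent, with a preconditioner close to the inverse covariance. Their argument estimates Wishart moments of arbitrary covariance by counting cycles in graphs of Gaussian pairings. We give a short, self-contained proof that uses one integration by parts and H\"older's inequality. It yields sharper bounds, and needs a number of in-context samples that is polynomial rather than exponential in the number of loops. With one more derivative, the same estimate gives gradient dominance and convergence of the gradient flow. Our rate contains a power of the dimension that is missing from the original statements, and we show that they are false without it.
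\end{abstract}

\section{Introduction}

A Transformer can be trained to solve a regression problem that is given to it in its prompt \citep{garg}. One explanation is that its layers carry out an optimization algorithm, and there are explicit weights for which they perform steps of gradient descent \citep{oswald,akyurek}. For one layer of linear attention, such weights also minimize the training loss and are found by gradient flow \citep{ahn,zhang}.

\citet{gatmiry} extended this picture to \emph{looped Transformers}, which apply the same layer $L$ times. Their main theorem locates the global minimizers of the population loss, and they go on to study its gradient flow. The loss is the expectation of a polynomial of degree $2L$ in a sample covariance matrix. They expand it into monomials, apply Isserlis' theorem, attach two graphs to each pairing, and count cycles to estimate each eigenvalue of each moment. This leads us to ask: \emph{how much does one need to know about the sample covariance to prove these results?}

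We show that a single number suffices, namely the size of $I-S$ in one norm, where $S$ is the whitened sample covariance. The square root of the loss is the norm of an $L$-th power of a matrix, so H\"older's inequality controls the effect of replacing $S$ by $I$. Our contributions are the following.

\begin{itemize}
\item We prove the characterization of the global minimizer under a weaker hypothesis and with stronger conclusions (Theorem~\ref{thm:opt}). The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:opt}.
\item We deduce gradient dominance and convergence of the gradient flow from the same estimate (Theorems~\ref{thm:flow} and~\ref{thm:dom}). Here the original statements need a correction by a power of the dimension, and we determine that power (Proposition~\ref{prop:sharp}).
\item The original analysis treats positive semidefinite preconditioners, and ours treats all symmetric ones. A separate short argument extends the main theorem to arbitrary matrices (Proposition~\ref{prop:nonsym}).
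\end{itemize}

\section{Related Work}

\textbf{In-context learning with looped models.}
The model and the results that we reprove are due to \citet{gatmiry}; we use the numbering of their arXiv version. The description of the forward pass as preconditioned gradient descent is from \citet{ahn}. \citet{ott} simplifies its proof and reduces the problem to identity covariance. He also shows that for $L=d=2$ and $n\ge15$ the unconstrained minimizers are not symmetric. \citet{chen25} bound the error of looped models on well-conditioned data without exponentially many samples. \citet{chen26} study loops of two layers. They use the same Frobenius form of the loss as we do and, following \citet{bordelon}, the fact that the flow preserves scalar matrices.

\textbf{Perturbing the sample covariance.}
The closest later analysis is that of \citet{huang}, who improve the guarantee for the looped gradient flow to a sample size nearly linear in the dimension. The idea of expanding in $S-I$ is already in their work. They keep the combinatorial method to find the form of the expectations, split each expectation according to the size of $\|S-I\|_\op$, integrate a tail bound, and follow the eigenvalues along the flow. Working in a single moment norm lets us omit these steps.

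\textbf{Tools.}
Our moment bound adapts the standard proof of the matrix Khintchine inequality by Gaussian integration by parts \citep{tropp,vanhandel}. Testing the gradient against the direction to a good point is also a familiar device, as in the weak quasi-convexity of \citet{hardt}.

\section{Preliminaries}

\subsection{Linear regression ICL setup}

Fix a positive definite $d\times d$ matrix $\cov$. Draw $x_1,\dots,x_n,x_q\sim\mathcal N(0,\cov)$ and $w^*\sim\mathcal N(0,\cov^{-1})$ independently. Put $X=[x_1,\dots,x_n]$, $y=X^\top w^*$ and $\Sigma=\frac1nXX^\top$. The learner sees $(X,y,x_q)$ and must predict $y_q={w^*}^\top x_q$.

\subsection{Linear looped Transformer}

The parameters are $A\in\mathbb R^{d\times d}$ and $u\in\mathbb R^d$. The prompt, the weights and the mask are
\[
Z^{(0)}=\begin{bmatrix}X&x_q\\y^\top&0\end{bmatrix},\quad
Q=\begin{bmatrix}A&0\\0&0\end{bmatrix},\quad
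P=\begin{bmatrix}0_{d\times d}&0\\u^\top&1\end{bmatrix},\quad
M=\begin{bmatrix}I_n&0\\0&0\end{bmatrix}.
\]
The model applies the update
\[
Z^{(t+1)}=Z^{(t)}-\tfrac1nPZ^{(t)}M\,{Z^{(t)}}^\top QZ^{(t)}
\]
$L$ times and outputs $\hat y_q=-Z^{(L)}_{d+1,n+1}$. When $u=0$, this is the prediction after $L$ steps of preconditioned gradient descent on the least squares objective; see \eqref{eq:gd}.

\subsection{Loss function on the weights}

The population loss is $\cL(A,u)=\E(\hat y_q-y_q)^2$. \citet{gatmiry} work with $A^{1/2}$ throughout, so their $A$ is positive semidefinite. We only take $A$ symmetric, and drop even this in Proposition~\ref{prop:nonsym}. Their accuracy parameter $\delta$ and our parameters $\eta,\eps$ are
\[
\delta=\Big(\frac{8Ld}{\sqrt n}\Big)^{1/(2L)},\qquad
\eta=d^{1/(2L)}\sqrt{\frac{8Ld}{n}},\qquad \eps=8L\eta .
\]
We will assume $\eps\le3/4$, which holds for $n\ge 911L^3d^{1+1/L}$. Since $d^{1/(2L)}\le\sqrt d$, we have $\eta\le\delta^{2L}/\sqrt{8L}$. Therefore
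\begin{equation}\label{eq:compare}
\delta\le\tfrac12\quad\Longrightarrow\quad
\eps\le\sqrt{8L}\,2^{1-2L}\delta\le\sqrt2\,\delta<\tfrac34
\quad\text{and}\quad \eta^{2L}\le\eta\le\frac{8Ld}{\sqrt n}.
\end{equation}

\begin{table}[t]
\centering
\caption{Our results and their counterparts in \citet{gatmiry}.}
\begin{tabular}{lll}
\toprule
Result & Counterpart & Comparison\\
\midrule
Theorem~\ref{thm:opt} & Theorem 3.2 & Weaker hypothesis, stronger conclusions\\
Theorem~\ref{thm:flow}, item 1 & Theorem 3.3, item 1 & Time corrected by a necessary power of $d$\\
Theorem~\ref{thm:flow}, item 2 & Theorem 3.3, item 2 & Earlier time, smaller error\\
Theorem~\ref{thm:dom} & Theorem 3.4 & Constant corrected by a necessary power of $d$\\
Proposition~\ref{prop:nonsym} & Theorem 3.2 & No symmetry assumed\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality and convergence}

We begin with the main theorem. Its last sentence is Theorem 3.2 of \citet{gatmiry}.

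\begin{theorem}[The optimal solution]\label{thm:opt}
Let $(\Aopt,\uopt)$ minimize $\cL$ over all $u$ and all symmetric $A$, or over all $u$ and all positive semidefinite $A$. If $\eps\le3/4$, then
\begin{enumerate}
\item $\cL(\Aopt,\uopt)\le\eta^{2L}=d\,(8Ld/n)^L$;
\item $\uopt=0$ and $(1-\eps)\cov^{-1}\preccurlyeq\Aopt\preccurlyeq(1+\eps)\cov^{-1}$.
\end{enumerate}
In particular, if $8Ld^2/\sqrt n\le2^{-2L}$, then the optimal loss is at most $8Ld^22^{2L}/\sqrt n$, and item 2 holds with $8\delta d^{1/(2L)}$ in place of $\eps$.
\end{theorem}

The next two results concern training.

\begin{theorem}[The gradient flow]\label{thm:flow}
Let $\cov=I$, $\eps\le3/4$ and $\xi\ge2\eps^{2L}$. Let $\frac{d}{dt}A(t)=-\nabla_A\cL(A(t),0)$, where $A(0)$ is any symmetric matrix. For $L\ge2$, put $\tau=\xi^{-(L-1)/L}/(L(L-1))$. Then
\begin{enumerate}
\item $\cL(A(t),0)\le\xi$ for all $t\ge d^{(L-1)/L}\tau$;
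\item $(1-c)\Aopt\preccurlyeq A(t)\preccurlyeq(1+c)\Aopt$ for all $t\ge\tau$, where $c=8(2d\xi)^{1/(2L)}$.
\end{enumerate}
For $L=1$, both conclusions hold once $t\ge\log(\cL(A(0),0)/\xi)$.
\end{theorem}

\begin{theorem}[Gradient dominance]\label{thm:dom}
Let $\cov=I$ and $\eps\le3/4$. Every symmetric $A$ with $\cL(A,0)\ge2\eps^{2L}$ satisfies
\[
\|\nabla_A\cL(A,0)\|_\Fr^2\ \ge\ \frac{L^2}{d^{(L-1)/L}}\,\cL(A,0)^{(2L-1)/L}.
\]
\end{theorem}

\begin{remark}
Theorems 3.3 and 3.4 of \citet{gatmiry} state no condition on $n$ beyond $n>d$. Some condition is needed (Appendix~\ref{app:sharp}), and the lemma on which they rest assumes $8\delta d^{3/(4L)}\le1$. Already for $\delta\le1/2$, \eqref{eq:compare} shows that our hypothesis holds and that our threshold $2\eps^{2L}$ is below their thresholds $2(4\delta)^{2L}$ and $2(2\delta)^{2L}$. Our item 2 then implies theirs, which has $c=8(1+4d^{1/(2L)})\xi^{1/(2L)}$ and starts at the later time
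\[
T=\xi^{-(L-1)/L}\Big(\frac{16L}{L-1}\Big)^{(L-1)/(2L-1)}.
\]
They also assert item 1 from time $T$ on, and gradient dominance with constant $1/16$. We do not prove these two dimension-free assertions, because they are false.
\end{remark}

\begin{proposition}[The power of $d$ is necessary]\label{prop:sharp}
Let $\cov=I$ and $L\ge2$. At $A=0$, for every $n$,
\[
\|\nabla_A\cL(0,0)\|_\Fr^2=\frac{4L^2}{d^{(L-1)/L}}\,\cL(0,0)^{(2L-1)/L},\qquad \cL(0,0)=d.
\]
For the flow started at $A(0)=0$ and each fixed $t\ge0$,
\[
\lim_{n\to\infty}\cL(A(t),0)=d\,\big(1+4L(L-1)t\big)^{-L/(L-1)}.
\]
\end{proposition}

Thus the constant $1/16$ fails when $d^{(L-1)/L}>64L^2$ and $n$ is large. Likewise, for $\xi=1$ the time $T$ depends only on $L$, so the loss at time $T$ exceeds $\xi$ if we take $d$ large and then $n$ large. The constant in Theorem~\ref{thm:dom} and the time in item 1 of Theorem~\ref{thm:flow} are optimal up to a factor of $4$.

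\section{Proof Ideas}

The argument has three steps.
\begin{itemize}
\item The loss at $u=0$ is the squared norm of a matrix power $R^L$ (Lemma~\ref{lem:loss}).
\item The sampling noise in $R$ is small in one norm (Lemma~\ref{lem:moment}).
\item Hence the loss is within a factor of $2$ of the $2L$-th power of a distance from $A$ to $\cov^{-1}$, unless that distance is already below $\eps$ (Lemma~\ref{lem:main}).
\end{itemize}

To state the lemmas, we whiten the data and set
\[
S=\cov^{-1/2}\Sigma\,\cov^{-1/2},\qquad B=\cov^{1/2}A\,\cov^{1/2},\qquad \Delta=I-S,\qquad N=I-B.
\]
Here $S$ is the sample covariance of $n$ standard Gaussian vectors, $\Delta$ is the sampling noise, and $N$ is the error in the preconditioner. One loop multiplies the regression error by
\begin{equation}\label{eq:R}
R=I-SB=N+\Delta B=\Delta+SN.
\end{equation}

For a random or deterministic matrix $Y$, let $\|Y\|_p=(\E\tr[(Y^\top Y)^{p/2}])^{1/p}$. This is the $L^p$ norm of the Schatten $p$-norm of $Y$; in particular $\|Y\|_2^2=\E\|Y\|_\Fr^2$. H\"older's inequality for Schatten norms \citep[Chapter IV]{bhatia}, followed by H\"older's inequality for expectations, gives
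\begin{equation}\label{eq:holder}
\|Y_1\cdots Y_L\|_2\le\|Y_1\|_{2L}\cdots\|Y_L\|_{2L}.
\end{equation}
The factors need not be independent or symmetric. For deterministic $C$ we also have $\|YC\|_p\le\|Y\|_p\|C\|_\op$ and $\|C\|_\op\le\|C\|_p$.

\begin{lemma}[The loss]\label{lem:loss}
Put $F(B)=\|R^L\|_2^2$ and $\tilde u=\cov^{1/2}u$. For every $A\in\mathbb R^{d\times d}$,
\[
\cL(A,u)=F(B)+\E\,|\tilde u^\top(I-R^L)|^2 .
\]
\end{lemma}

\begin{remark}
Lemma 4.1 of \citet{gatmiry} has $\E\tr R^{2L}$ in place of $F(B)$. The two differ by $\frac12\|R^L-(R^L)^\top\|_2^2$, which is in general positive because $S$ and $B$ do not commute. All our results are about the actual loss. The two expressions agree for scalar $B$, so Proposition~\ref{prop:sharp} does not depend on this distinction.
\end{remark}

\begin{lemma}[One moment]\label{lem:moment}
If $n\ge8Ld$, and in particular if $\eps\le3/4$, then $\|\Delta\|_{2L}\le\eta$.
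\end{lemma}

\begin{lemma}[Loss versus distance]\label{lem:main}
Let $\eps\le3/4$ and let $B$ be symmetric. Put $r=\|I-B\|_{2L}$ and $\rho=\max(r,\eps)$. Then
\[
\text{\rm(a)}\ \ \|R\|_{2L}\le\Big(1+\frac1{4L}\Big)\rho,\qquad
\text{\rm(b)}\ \ F(B)<2\rho^{2L},\qquad
\text{\rm(c)}\ \ F(B)\ge\tfrac12r^{2L}\ \text{ if }r\ge\eps .
\]
\end{lemma}

The main theorem follows by comparing a minimizer with $B=I$, whose loss is at most $\eta^{2L}$. By (c), no $B$ with $r\ge\eps$ does as well.

For gradient dominance we differentiate in the single direction $B-I$. By \eqref{eq:R}, the derivative of $R$ in this direction is $R-\Delta$. Up to noise, $F$ therefore satisfies Euler's identity $\langle\nabla F,B-I\rangle=2LF$, and Cauchy--Schwarz turns this into a lower bound on the gradient.

\subsection{Preconditioners that are not symmetric}

A minimizer over all matrices need not be symmetric \citep{ott}, so the inequalities of Theorem~\ref{thm:opt} must then be read as inequalities between quadratic forms. In this sense the original theorem remains true, with its original constants. No other result of the paper depends on this extension.

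\begin{proposition}\label{prop:nonsym}
Suppose $8Ld^2/\sqrt n\le2^{-2L}$, and let $(\Aopt,\uopt)$ minimize $\cL$ over $\mathbb R^{d\times d}\times\mathbb R^d$. Then $\cL(\Aopt,\uopt)\le\eta^{2L}$, $\uopt=0$, and
\[
(1-c)\cov^{-1}\preccurlyeq\tfrac12\big(\Aopt+(\Aopt)^\top\big)\preccurlyeq(1+c)\cov^{-1},\qquad
c=\frac{64Ld^2}{\sqrt n}\le8\delta d^{1/(2L)}.
\]
\end{proposition}

\section{Conclusion}

Outside a small neighborhood of $\cov^{-1}$, the loss of a linear looped Transformer on symmetric matrices behaves like the $2L$-th power of a norm. This explains the location of the minimizer, the exponent in gradient dominance, and the dependence of the training time on the dimension. Our argument does not describe the flow inside that neighborhood, or the flow from an initialization that is not symmetric.

\appendix

\section{Optimality, Gradient Dominance and Convergence}

\subsection{A formula and an estimate for the loss}\label{app:lemmas}

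\begin{proof}[Proof of Lemma~\ref{lem:loss}]
The first $d$ rows of $Z^{(t)}$ never change. By induction, its last row is $(y^\top-w_t^\top X,\,-w_t^\top x_q)$, where
\begin{equation}\label{eq:gd}
w_0=0,\qquad w_{t+1}^\top=w_t^\top+(w^*+u-w_t)^\top\Sigma A .
\end{equation}
Hence $\hat y_q=w_L^\top x_q$ and $(w^*+u-w_L)^\top=(w^*+u)^\top(I-\Sigma A)^L$. Since $I-\Sigma A=\cov^{1/2}R\,\cov^{-1/2}$,
\[
y_q-\hat y_q=\big(\tilde w^\top R^L-\tilde u^\top(I-R^L)\big)\tilde x,
\qquad \tilde w=\cov^{1/2}w^*,\quad \tilde x=\cov^{-1/2}x_q .
\]
The vectors $\tilde w$ and $\tilde x$ are standard Gaussian, independent of each other and of $R$. Squaring and taking expectations gives the formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Write $p=2L$, $S=\frac1n\sum_kg_kg_k^\top$ with $g_k$ standard Gaussian, and $W=S-I$. Then
\[
\tr W^p=\frac1n\sum_{k=1}^n\sum_{a=1}^d g_{ka}\,\big(e_a^\top W^{p-1}g_k\big)-\tr W^{p-1}.
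\]
Apply Gaussian integration by parts, $\E[g_{ka}h]=\E[\partial h/\partial g_{ka}]$, to each summand. Differentiating the last factor $g_k$ contributes $\E\tr W^{p-1}$ in total, which cancels the final term. Since $\partial W/\partial g_{ka}=(e_ag_k^\top+g_ke_a^\top)/n$, what remains is
\[
\E\tr W^p=\frac1n\sum_{\substack{i,j\ge0\\ i+j=p-2}}\E\Big[\tr(W^i)\tr(W^jS)+\tr(W^{p-2}S)\Big].
\]
Let $\mu=(\frac1d\tr W^p)^{1/p}$ and $m=(\E\mu^p)^{1/p}$. For $0\le i\le p$, H\"older's inequality gives $|\tr W^i|\le d\mu^i$ and $\E\mu^i\le m^i$. Substituting $S=I+W$, we get
\[
dm^p\le\frac{(p-1)(d^2+d)}{n}\,(m^{p-2}+m^{p-1}),
\qquad\text{so}\qquad m^2\le\frac{4Ld}{n}(1+m).
\]
As $4Ld/n\le1/2$, this forces $m\le1$, and then $m^2\le8Ld/n$. Finally, $\|\Delta\|_{2L}=d^{1/(2L)}m\le\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By Lemma~\ref{lem:moment},
\[
\|\Delta B\|_{2L}\le\eta(1+r)=\frac{\eps+\eps r}{8L}\le\frac{\rho}{4L}.
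\]
Since $R=N+\Delta B$, this gives (a). Now expand $(N+\Delta B)^L$ and apply \eqref{eq:holder} to every product except $N^L$:
\[
\|R^L-N^L\|_2\le\Big[\Big(1+\frac1{4L}\Big)^L-1\Big]\rho^L\le(e^{1/4}-1)\rho^L\le0.29\,\rho^L .
\]
Because $N$ is symmetric, $\|N^L\|_2=r^L$. Hence $|\sqrt{F(B)}-r^L|\le0.29\,\rho^L$. This gives (b) and (c), as $1.29^2<2$ and $0.71^2>1/2$.
\end{proof}

\subsection{The optimal solution}\label{app:opt}

Minimizers exist, since $\cL(A,u)\ge\cL(A,0)=F(B)$ and $F$ is a polynomial that is coercive on symmetric matrices by Lemma~\ref{lem:main}(c).

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $B$ and $\tilde u$ correspond to a minimizer. Comparing with $(\cov^{-1},0)$ and using Lemmas~\ref{lem:loss} and~\ref{lem:moment}, we obtain item 1:
\[
F(B)\le\cL(\Aopt,\uopt)\le F(I)=\|\Delta\|_{2L}^{2L}\le\eta^{2L}<1 .
\]
Comparing with $(\Aopt,0)$ shows that $\tilde u^\top=\tilde u^\top R^L$ almost surely. Thus $|\tilde u|^2\le F(B)|\tilde u|^2$, and so $\uopt=0$.

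Since $F(B)\le\eta^{2L}<\frac12\eps^{2L}$, Lemma~\ref{lem:main}(c) forces $r<\eps$. Hence $(1-\eps)I\preccurlyeq B\preccurlyeq(1+\eps)I$, and multiplying by $\cov^{-1/2}$ on both sides gives item 2.

Finally, $8Ld^2/\sqrt n\le2^{-2L}$ implies $\delta\le1/2$, so the last sentence of the theorem follows from \eqref{eq:compare}.
\end{proof}

\subsection{Gradient dominance and the flow}\label{app:flow}

Here $\cov=I$, so $B=A$ and $\cL(A,0)=F(A)$.

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Write $F=F(A)$. As $F\ge2\eps^{2L}$, Lemma~\ref{lem:main}(b) gives $\rho=r>\eps$, and then (c) gives $r^{2L}\le2F$. The derivative of $R$ in the direction $A-I$ is $SN=R-\Delta$. So the derivative of $R^L$ is $LR^L-D$, where $D=\sum_{k=0}^{L-1}R^k\Delta R^{L-1-k}$. By \eqref{eq:holder}, Lemma~\ref{lem:main}(a) and $L\eta\le r/8$,
\[
\|D\|_2\le L\eta\,e^{1/4}r^{L-1}\le\frac{\sqrt2}{8}\,r^L\le\frac14\sqrt F .
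\]
Therefore
\[
\langle\nabla F,A-I\rangle=2\,\E\langle R^L,LR^L-D\rangle\ge\big(2L-\tfrac12\big)F\ge\tfrac32LF .
\]
On the other hand, $\|A-I\|_\Fr^2\le d^{(L-1)/L}r^2\le2d^{(L-1)/L}F^{1/L}$. Cauchy--Schwarz now gives
$\|\nabla F\|_\Fr^2\ge\frac98L^2d^{-(L-1)/L}F^{(2L-1)/L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We first check that the flow stays symmetric. The law of $S$ is orthogonally invariant, so $F(OAO^\top)=F(A)$ for every orthogonal $O$. If $v$ is a unit eigenvector of a symmetric $A$, then $O=I-2vv^\top$ commutes with $A$, and hence with $\nabla F(A)$. So $v$ is an eigenvector of $\nabla F(A)$. It follows that $\nabla F(A)$ is symmetric, and that it is scalar when $A$ is scalar.

The function $f(t)=F(A(t))$ satisfies $f'=-\|\nabla F\|_\Fr^2\le0$. By Lemma~\ref{lem:main}(c) the trajectory is bounded, so it exists for all $t\ge0$. Suppose $f(t)>\xi$. Then Theorem~\ref{thm:dom} applies throughout $[0,t]$. For $L\ge2$ it gives
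\[
\big(f^{-(L-1)/L}\big)'\ge\frac{L(L-1)}{d^{(L-1)/L}},
\qquad\text{so}\qquad
\xi^{-(L-1)/L}>f(t)^{-(L-1)/L}\ge\frac{L(L-1)\,t}{d^{(L-1)/L}} .
\]
For $L=1$ it gives $f'\le-f$, so $\xi<f(0)e^{-t}$. This proves item 1.

At the times in item 2 we have $f(t)\le d\xi$; for $L\ge2$ this is item 1 with $d\xi$ in place of $\xi$. Put $s=(2d\xi)^{1/(2L)}\ge\eps$. Lemma~\ref{lem:main}(c) gives $\|A(t)-I\|_\op\le s$. Theorem~\ref{thm:opt} gives $\|\Aopt-I\|_\op\le s$ and $I\preccurlyeq4\Aopt$. Hence $\pm(A(t)-\Aopt)\preccurlyeq2sI\preccurlyeq8s\Aopt$.
\end{proof}

\section{Complements}

\subsection{The corrections are necessary}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Since $\E S=I$, we have $F(A)=d-2L\tr A+O(\|A\|_\Fr^2)$ near $0$. Thus $F(0)=d$ and $\|\nabla F(0)\|_\Fr^2=4L^2d$, which is the first claim.

By the invariance argument in Appendix~\ref{app:flow}, the flow from $0$ has the form $A(t)=b(t)I$. It satisfies $b'=-\phi_n'(b)$, where
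\[
\phi_n(b)=\tfrac1dF(bI)=\tfrac1d\,\E\tr\big[((1-b)I+b\Delta)^{2L}\big].
\]
By Lemma~\ref{lem:moment}, the coefficients of this polynomial tend to those of $(1-b)^{2L}$ as $n\to\infty$. Solutions of an ODE depend continuously on its coefficients, so $b(t)$ tends to the solution of $b'=2L(1-b)^{2L-1}$ with $b(0)=0$. That solution satisfies $(1-b)^{-(2L-2)}=1+4L(L-1)t$, which gives the second claim.
\end{proof}

To see that $n>d$ alone is not a sufficient hypothesis, take $L=1$ and $n=d+1$. Then $\E S^2=(1+\frac{d+1}{n})I=2I$, so $F(A)=d-2\tr A+2\|A\|_\Fr^2$. The minimum is $d/2$, and the gradient vanishes at the minimizer. For large $d$ this minimum exceeds both of the original thresholds, which are $O(\sqrt d)$.

\subsection{Arbitrary preconditioners}

\begin{proof}[Proof of Proposition~\ref{prop:nonsym}]
By \eqref{eq:compare}, $\eps\le3/4$. The first paragraph of the proof of Theorem~\ref{thm:opt} does not use symmetry. It gives the loss bound, $\uopt=0$, and $F(B)\le F(I)\le\eta^{2L}$. It remains to show that $H=\frac12(N+N^\top)$ satisfies $\|H\|_\op\le c$. We do so by showing that $\tr(SH)$ barely fluctuates.

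Let $z_1,\dots,z_{2d}$ list the complex eigenvalues of $R$ and of $\Delta$. Schur's inequality $\sum_i|\lambda_i(Y)|^2\le\|Y\|_\Fr^2$, applied to $R^L$ and $\Delta^L$, gives $\E\sum_i|z_i|^{2L}\le2\eta^{2L}$. So $\sum_i|z_i|^{2L}\le4\eta^{2L}$ with probability at least $1/2$. On this event $|z_i|\le2\eta\le1/2$ for all $i$, and by H\"older's inequality
\[
\sum_i|z_i|^2\le2d\Big(\frac{4\eta^{2L}}{2d}\Big)^{1/L}\le\frac{32Ld^2}{n}=:\omega .
\]
In particular $SB=I-R$ is invertible on this event, and hence so is $B$. For $|z|\le1/2$ we have $\big|\log|1-z|+\operatorname{Re}z\big|\le|z|^2$. Summing over the eigenvalues gives
\[
\Big|\big(\log|\det(SB)|+\tr R\big)-\big(\log\det S+\tr\Delta\big)\Big|\le\omega .
\]
The terms $\log\det S$ cancel, and $\tr(R-\Delta)=\tr(SN)=\tr(SH)$. Thus, with probability at least $1/2$, $\tr(SH)$ lies within $\omega$ of the constant $-\log|\det B|$.

Let $h_1,\dots,h_d$ be the eigenvalues of $H$, with $|h_1|=\|H\|_\op$; we may assume $h_1\ne0$. Then $\tr(SH)=\frac1n\sum_ih_iV_i$, where the $V_i$ are independent $\chi^2_n$ variables. With $k=n/2-1$, Stirling's bound $\Gamma(k+1)\ge\sqrt{2\pi k}\,(k/e)^k$ shows that the maximum of their density is
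\[
\frac{(k/e)^k}{2\,\Gamma(k+1)}\le\frac{1}{2\sqrt{\pi(n-2)}}\le\frac1{2\sqrt n}.
\]
Conditioning on $V_2,\dots,V_d$, we see that $\tr(SH)$ lies in any fixed interval of length $2\omega$ with probability at most $\omega\sqrt n/|h_1|$. Therefore $|h_1|\le2\omega\sqrt n=c$. Finally, $\kappa=8Ld^2/\sqrt n$ is at most $1$, so $c=8\kappa\le8\kappa^{1/(2L)}=8\delta d^{1/(2L)}$.
\end{proof}

\end{document}
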